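# A LEARNING-RATE THRESHOLD FOR THE STABILIZING EFFECT OF GOSSIP IN MULTI-OUTPUT DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip SGD was recently shown to have lower expected sharpness than centralized SGD near a stable fit of a deep linear network with one input, one output and small label noise. We determine how far this advantage extends to one input and $d\ge2$ outputs under small isotropic label noise. From any initialization at which gradient descent reaches a stable fit, both methods settle with high probability at explicit equilibria. Gossip is flatter below a critical learning rate and strictly sharper above it. The critical rate lies inside the stable range and tends to zero as $d$ grows. It is the same for every number of workers and every protocol in a class containing fixed graphs, random matchings and Local SGD.

With $m$ workers and depth $D$, gossip divides the equilibrium sharpness by less than $m^{1/D}$ and the excess loss by less than $mD/(m+D-1)$. It multiplies the excess loss by less than $m$. All three constants are optimal. Finally, we give a two-layer example in which gossip causes a loss spike that centralized SGD avoids. For small noise $\sigma$ and $\sigma^{-16}\le m\le e^{c/\sigma^2}$, the spike has height at least $c\sigma^2\log m$ with high probability.

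## 1 INTRODUCTION

In gossip training, workers take local gradient steps and average their parameters with a few peers. Their models disagree, and several works interpret this disagreement as a regularizer that lowers curvature (Zhu et al., 2023; Wang & Johansson, 2026). Anonymous (2026) connect it to training stability. They observe that gossip tolerates large learning rates in language-model pre-training. They also prove that, in a deep linear network with scalar input, scalar output and small label noise, gossip lowers expected sharpness near a fit at every stable learning rate.

In their model the Hessian at a fit has rank one. The two methods descend the same curve at different speeds, and the sharpness gap between their slow flows eventually closes. The authors show that a second prediction direction can reverse the fixed-horizon gap in a specially designed three-parameter model. They leave the general case of several predictions open. We ask what remains of the advantage when their network is given more than one output.

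With several outputs, lowering the top Hessian eigenvalue raises the others, and each method settles at its own compromise. Gossip strengthens the downward drift of every eigenvalue, but it does so least for the direction that gradient descent contracts most slowly. At small learning rates this is a flat direction. At large learning rates it is the sharpest one. The advantage therefore reverses in the regime where stability matters most.

**Our contributions.** The results concern plain SGD with small isotropic label noise on scalar-input linear networks.

- **An exact threshold.** For any depth and widths, we identify the sharpness and excess loss at which each method settles after reaching a stable fit (Theorem 1). Gossip is flatter exactly below an explicit learning rate that does not depend on the communication protocol (Theorem 2).
- **Optimal bounds.** We find the largest possible gain in equilibrium sharpness, and the largest possible gain and loss in stability margin and excess loss (Theorem 3). The gain in excess loss is less than the depth, however many workers are used.
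- **Loss spikes caused by gossip.** In a two-layer network with very many workers, gossip carries the averaged model across the stability boundary and produces a spike. Centralized SGD on the same samples stays near zero excess loss (Theorem 4).

## 2 RELATED WORK

**Decentralization and Flatness.** The closest work is Anonymous (2026), whose model and comparison we adopt. Our slow flow reduces to theirs for one output and a fixed mixing matrix. Gu et al. (2023) derive slow dynamics for Local SGD as the learning rate vanishes. They also report experimentally that its generalization benefit disappears at large learning rates. Zhu et al. (2023) and Wang & Johansson (2026) identify curvature penalties induced by worker disagreement. These analyses do not locate a learning rate at which the sharpness ordering changes. For a fixed graph, the quantity $m/R$ below is the effective number of neighbors of Vogels et al. (2023).

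**Label Noise and Linear Networks.** Noise-induced motion along a manifold of minimizers was studied by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). Our centralized potential is the regularizer of Damian et al. (2021), and our block argument follows the local linearization used in this literature. Mulayoff & Michaeli (2020) characterize the flattest minima of linear networks. Xu et al. (2026) show that anisotropic label noise selects sharp minima in a small-learning-rate model. Our noise is isotropic, and the reversal comes from communication at a finite learning rate.

**Speedup and Instability.** For strongly convex losses, decentralized SGD has linear speedup to first order in the learning rate (Versini et al., 2026). Lower bounds for Local SGD exploit its bias on specially constructed convex functions (Woodworth et al., 2020; Glasgow et al., 2022). In our setting, speedup is lost because gossip selects a fit near the edge of stability (Cohen et al., 2021). The spike is a delayed loss of stability (Neishtadt, 1987; Baesens, 1991), whose delay is limited by noise (Berglund & Gentz, 2002). We use Neishtadt's iteration to construct the delay and the antichain argument of Erdős (1945) to show that it ends.

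## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Decentralized Training

Let $f_\theta(x)=xg(\theta)$, where $g(\theta)=W_D\cdots W_1\in\mathbb R^d$ has depth $D\ge2$, output dimension $d\ge2$ and arbitrary hidden widths. The input $x$ is uniform on $\{\pm1\}$ and the label is $px+\sigma\zeta$, with $\|p\|=1$. The noise $\zeta$ is independent of $x$, bounded and centered, with identity covariance. We train on the half-squared loss, so the excess population loss is $L(\theta)=\frac12\|g(\theta)-p\|^2$.

All $m\ge2$ workers start at $\theta_0$ and draw $K$ independent samples per step. Writing $\partial g$ for the Jacobian, the update is

$$\theta_{i,t+1}=\sum_j(\mathcal W_t)_{ij}\Big[\theta_{j,t}-\eta\,\partial g(\theta_{j,t})^\top\big(g(\theta_{j,t})-p-\nu\omega_{j,t}\big)\Big].\tag{1}$$

Here $\nu=\sigma/\sqrt K$, and $\omega_{j,t}$ is $K^{-1/2}$ times the minibatch sum of $x\zeta$. The worker mean is denoted by $\theta^{\rm G}_t$. Centralized SGD, $\theta^{\rm C}_t$, starts at $\theta_0$ and uses all $mK$ samples at its own parameters.

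Let $J=\mathbf 1\mathbf 1^\top/m$. A *protocol* is a sequence of nonnegative doubly stochastic matrices $\mathcal W_t$, independent of the data, whose consecutive blocks of some length $H$ are iid and satisfy $\mathbb E\|\mathcal W_{H-1}\cdots\mathcal W_0-J\|_2<1$. Define

$$\gamma_k=\frac1H\sum_{t=0}^{H-1}\mathbb E\|\mathcal W_{t+k-1}\cdots\mathcal W_t-J\|_F^2 .$$

We require $\gamma_1>0$, which excludes only exact averaging at every step. The class contains the fixed matrices analyzed by Anonymous (2026), the random matchings used in their experiments, and Local SGD.

### 3.2 Sharpness and Stable Fits

Sharpness is $\lambda(\theta)=\lambda_{\max}(\nabla^2L(\theta))$. On the set of fits $\mathcal M=\{g=p\}$, the nonzero Hessian eigenvalues are those of $\Gamma=\partial g\,\partial g^\top$. The set of *stable fits* is $\mathcal M_\eta=\{y\in\mathcal M:0\prec\eta\Gamma(y)\prec2I\}$.

The least sharpness of a fit is $D$ (Appendix C), so we assume $0<\eta<2/D$ throughout. An initialization is *admissible* if noiseless gradient descent from it converges to a stable fit.

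## 4 WHEN DECENTRALIZED TRAINING INCREASES SHARPNESS

### 4.1 Equilibria and the critical learning rate

For a normalized curvature $\alpha\in(0,2)$, set

$$\beta_{\rm C}(\alpha)=\frac1{2-\alpha},\qquad \beta_{\rm G}(\alpha)=\alpha\sum_{k\ge1}(1+\gamma_k)(1-\alpha)^{2k-2},\qquad R=\frac{\beta_{\rm G}}{\beta_{\rm C}}.\tag{2}$$

Let $\Phi_A(\alpha)=\int_0^\alpha\beta_A$ for $A\in\{{\rm C},{\rm G}\}$. We show that method $A$ slowly descends the potential $\Psi_A=\operatorname{tr}\Phi_A(\eta\Gamma)$ along $\mathcal M_\eta$. At a minimizer, $\eta\Gamma$ has one eigenvalue $\alpha_1$ and $d-1$ eigenvalues $\alpha_2$, of the form

$$\alpha_1(r)=\eta\big((D-1)r+r^{1-D}\big),\qquad \alpha_2(r)=\eta r^{1-D}.$$

The parameter $r\ge1$ measures layer imbalance. Increasing it raises $\alpha_1$ and lowers $\alpha_2$. Let $r_e>1$ solve $\alpha_1(r_e)=2$, and let $r_A$ be the unique solution in $(1,r_e)$ of

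$$(r^D-1)\,\beta_A(\alpha_1(r))=(d-1)\,\beta_A(\alpha_2(r)).\tag{3}$$

Evaluating at $r_A$, define the equilibrium sharpness, stability margin and loss coefficient

$$h_A=\frac{\alpha_1}\eta,\qquad \mu_A=2-\alpha_1,\qquad \mathcal E_A=\frac{\alpha_1}{2-\alpha_1}+(d-1)\frac{\alpha_2}{2-\alpha_2}.$$

**Theorem 1 (Equilibria of the actual iterates).** *Fix the network, noise law, batch size, protocol, learning rate and an admissible initialization. For every $\varepsilon>0$ there is $S$ with the following property. For every $S'>S$ and all sufficiently small $\sigma>0$, there is an event $\Omega$ of probability at least $1-\exp(-\sigma^{-1/25})$ such that, for both methods and all $S/\sigma^2\le N\le S'/\sigma^2$,*

$$|\lambda(\theta^A_N)-h_A|\le\varepsilon\ \text{ on }\Omega,\qquad \Big|\frac{2mK}{\sigma^2}\,\mathbb E[L(\theta^A_N)\mid\Omega]-\mathcal E_A\Big|\le\varepsilon .$$

*If $D=2$ or all hidden widths are one, the window extends to $N\le\exp(\sigma^{-1/25})$.*

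The proof is in Appendices B and C. To compare the equilibria, put $Q(r)=(r^D-1)(1+(D-1)r^D)$. Let $r_*>1$ solve $Q(r_*)=d-1$, and define

$$\eta_*=\frac{2}{(D-1)r_*+2r_*^{1-D}}<\frac2D .$$

**Theorem 2 (A protocol-independent threshold).** *For every $D,d,m\ge2$, every protocol and every $0<\eta<2/D$,*

$$\operatorname{sign}(h_{\rm G}-h_{\rm C})=\operatorname{sign}(\eta-\eta_*).$$

*If $\eta>\eta_*$, then also $\mathcal E_{\rm G}>\mathcal E_{\rm C}$.*

The gap $h_{\rm G}-h_{\rm C}$ does not depend on $\sigma$, and no protocol can change its sign. For two layers, $\eta_*=2/(d^{1/4}+2d^{-1/4})$. With two outputs this is about $0.70$, while the stable range is $(0,1)$. At any fixed depth, $\eta_*$ is of order $d^{-1/(2D)}$, so gossip is sharper on almost the whole stable range when $d$ is large.

The reason is that $R(\alpha)$ is a decreasing function of $|1-\alpha|$ for every protocol. Thus $R(\alpha_1)<R(\alpha_2)$ exactly when $\alpha_1+\alpha_2>2$. With two outputs, this criterion does not require a linear network.

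**Proposition 1 (Two outputs, any architecture).** *Let $g$ be any smooth map into $\mathbb R^2$, and suppose $y_A$ is a global minimizer of $\Psi_A$ on $\mathcal M_\eta$ for each method. If $\eta\operatorname{tr}\nabla^2L(y_{\rm C})>2$, then $\lambda(y_{\rm G})\ge\lambda(y_{\rm C})$. If $\eta\operatorname{tr}\nabla^2L(y_{\rm C})<2$, then $\lambda(y_{\rm G})\le\lambda(y_{\rm C})$.*

### 4.2 How much gossip can gain or lose

**Theorem 3 (Optimal bounds).** *Under the conditions of Theorem 2,*

$$\frac{h_{\rm G}}{h_{\rm C}}>m^{-1/D},\qquad \frac1m<\frac{\mu_{\rm G}}{\mu_{\rm C}}<m,\qquad \frac{m+D-1}{mD}<\frac{\mathcal E_{\rm G}}{\mathcal E_{\rm C}}<m .$$

*For each fixed $m$ and $D$, each of the five constants is approached by suitable $d$, $\eta$ and fixed matrices $\mathcal W=J+\rho(I-J)$ with $0<\rho<1$.*

A loss ratio of $m$ cancels the entire benefit of using $m$ workers. A ratio of this order occurs for a standard protocol.

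**Corollary 1 (Random matchings).** *Let $m\ge4$ be even, and average along an independent uniform perfect matching at every step. If $d\ge1+3Q(r_e)$, then $\mathcal E_{\rm G}\ge2m-4$.*

The leading-order excess loss of gossip is then at least $(1-2/m)\sigma^2/K$, whereas that of centralized SGD is proportional to $1/m$. For example, the condition holds for $D=2$, $\eta=4/5$ and $d\ge46$. Appendix D proves Theorems 2 and 3, the proposition and the corollary.

### 4.3 Loss spikes at fixed noise

The preceding results fix $m$ and take the noise small. We next fix a small noise level and increase $m$.

**Theorem 4 (Loss spikes caused by gossip).** *Let $D=2$ with hidden width one, $K=1$, $p=(1,0,\dots,0)$ and $\zeta$ uniform on $\{\pm1\}^d$. Let $\mathcal W=J+\rho(I-J)$, where $0<\rho<1$ and $(1-\rho^2)(d-1)\ge Q(r_e)$. Start at any stable fit. There are $c,C>0$, independent of $\sigma$ and $m$, such that for all sufficiently small $\sigma$ and all $\sigma^{-16}\le m\le e^{c/\sigma^2}$, with probability at least $1-2m^{-1/2}$,*

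$$\max_{t\le C/\sigma^2}L(\theta^{\rm G}_t)\ge c\,\sigma^2\log m,\qquad \max_{t\le\exp(m^{1/50})}L(\theta^{\rm C}_t)\le\frac{\sigma}{\sqrt m}.$$

The hypothesis holds for $\eta=4/5$, $\rho=1/2$ and $d\ge21$. It also holds for $d=2$ when $\eta$ is close enough to one. At the upper end of the range of $m$, the spike height is bounded below independently of $\sigma$.

Worker disagreement pushes the sharpness upward at a rate that does not decay with $m$. Oscillation of the mean would push it back, as in self-stabilization (Damian et al., 2023), but averaging removes most of the noise that starts this oscillation. The model therefore passes the stability boundary before it reacts. The proof is in Appendix E.

## 5 CONCLUSION

For scalar-input linear networks with small isotropic label noise, the sharpness advantage of gossip extends to the equilibria of multi-output models exactly when $\eta<\eta_*$. Above that rate, every protocol in our class gives a sharper equilibrium with higher excess loss. A general explanation of the stability of gossip at large learning rates must therefore use some feature that this model lacks.

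## A DISCUSSION AND LIMITATIONS

**Mathematical scope.** The noise threshold in Theorem 1 depends on all the fixed quantities, including $m$. Its conclusions hold on a high-probability event over long finite windows. We make no claim about unconditional expectations or infinite time. Theorem 4 requires far more workers than are used in practice, and its exponents are not optimized.

**Interpretation.** We analyze a plain gradient step followed by mixing. The symmetry of $R$ about $\alpha=1$ uses this update order. Momentum, adaptive optimizers and vector inputs are not covered. We report no experiments, and our results do not contradict the theorems or measurements of Anonymous (2026).

## B SLOW DYNAMICS FOR GENERAL PROTOCOLS

In this appendix $g$ is any smooth map into $\mathbb R^d$. We analyze (1) with any number $m\ge1$ of workers, write $\bar\theta_t$ for their mean, and omit the index $A$. Centralized SGD is the one-worker case with the combined batch. In that case $\gamma_k=0$, and the series in (2) equals $\beta_{\rm C}$.

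The variables $\omega_{i,t}$ are iid and symmetric, with identity covariance. Hoeffding's inequality gives $\mathbb P(\|\omega_{i,t}\|>z)\le Ce^{-cz^2}$. These and all later constants are independent of $\nu$ and of the batch size. For small $\nu$, set

$$\ell=\lceil\nu^{-1/25}\rceil,\qquad n=\ell^{12},\qquad \Delta=\nu\ell^3,\qquad T=e^{2\ell}.$$

For $0\le k,k'\le\ell$, define

$$\omega^k_{i,t}=\sum_j(\mathcal W_{t-1}\cdots\mathcal W_{t-k})_{ij}\,\omega_{j,t-k},\qquad Z^{kk'}_t=\frac1m\sum_i\omega^k_{i,t}(\omega^{k'}_{i,t})^\top .$$

An empty product is the identity, and $\gamma_0=m-1$.

**Lemma B.1 (Typical samples).** *On an event $\Omega$ of probability at least $1-e^{-c\ell^2}$:*

1. *$\|\omega_{i,t}\|\le\ell$ for all $i$ and all $t\le T+n$;*
2. *$\|\mathcal W_{t+\ell^2-1}\cdots\mathcal W_t-J\|_2\le\nu$ for all $t\le T$;*
3. *$\big\|\frac1n\sum_{t'=t+\ell^2}^{t+n-1}Z^{kk'}_{t'}-\mathbf 1_{k=k'}\frac{1+\gamma_k}mI\big\|\le1/\ell$ for all $t\le T$ and $k,k'\le\ell$.*

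*Proof.* The tail bound gives item 1. Doubly stochastic matrices satisfy $\mathcal W\mathcal W'-J=(\mathcal W-J)(\mathcal W'-J)$ and $\|\mathcal W-J\|_2\le1$. The norm in item 2 therefore has expectation at most $Ce^{-c\ell^2}$, and Markov's inequality applies.

For item 3, replace each $\omega$ by $\omega\mathbf 1_{\|\omega\|\le\ell}$. This changes nothing when item 1 holds. It preserves centering by symmetry and changes the covariance by $O(e^{-c\ell^2})$. Since $\|\mathcal W\|_F^2=1+\|\mathcal W-J\|_F^2$, the expected average is within $O(\ell^2/n)$ of the stated matrix. Split the sum into residue classes modulo $3\ell$. Each class has at least $c\ell^{11}$ independent terms bounded by $\ell^2$. By Hoeffding's inequality, its average deviates from its mean by $c/\ell$ with probability at most $Ce^{-c\ell^5}$. A union bound completes the proof. □

Call a time $t$ *anchored at* $y\in\mathcal M_\eta$ if every worker is within $\Delta$ of $y$ and $\bar\theta_t-y$ is normal to $\mathcal M$ at $y$. Write $\operatorname{grad}$ for the gradient along $\mathcal M$.

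**Lemma B.2 (One block).** *Fix a compact set $\mathcal K\subset\mathcal M_\eta$. On $\Omega$, for small $\nu$, suppose $t_0\le T/2$ is anchored at $y\in\mathcal K$. Then all workers stay within $2\Delta$ of $y$ until time $t_0+2n$. For $t_0+\ell^2\le t\le t_0+2n$,*

$$\theta_{i,t}=y+\eta\nu\,\partial g^\top a_{i,t}+O(\nu\ell^{-7}),\qquad a_{i,t}=\sum_{k=1}^\ell(I-\eta\Gamma)^{k-1}\omega^k_{i,t},\tag{B.1}$$

*with derivatives evaluated at $y$. Moreover, $t_0+n$ is anchored at a point*

$$y'=y-\frac{n\eta\nu^2}{2m}\big(\operatorname{grad}\Psi(y)+O(1/\ell)\big).\tag{B.2}$$

*Proof.* Put $\xi_{i,t}=\theta_{i,t}-y$ and $M=I-\eta\,\partial g^\top\partial g$. The matrix $M$ is the identity on the tangent space and a uniform contraction on the normal space. While $\|\xi_{i,t}\|\le2\Delta$,

$$\xi_{i,t+1}=\sum_j(\mathcal W_t)_{ij}\big[M\xi_{j,t}+\eta\nu\,\partial g^\top\omega_{j,t}\big]+O(\Delta^2).$$

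Unroll this recursion using $M\partial g^\top=\partial g^\top(I-\eta\Gamma)$. The initial term is at most $\Delta$, the noise term is $O(\nu\ell)$, and the remainder is $O(n\Delta^2)=O(\nu\ell^{-7})$. Induction gives the bound $2\Delta$.

After $\ell^2$ steps, item 2 makes the initial term $M^{t-t_0}\bar\xi_{t_0}+O(\nu\Delta)$. The first summand is exponentially small in $\ell$, because $\bar\xi_{t_0}$ is normal. So is the contribution of noise older than $\ell$ steps. This proves (B.1).

Let $w$ be a unit tangent vector at $y$. Mixing preserves the mean and $\partial g\,w=0$, so

$$w^\top(\bar\xi_{t+1}-\bar\xi_t)=-\frac\eta m\sum_i\partial^2g[w,\xi_{i,t}]^\top(\partial g\,\xi_{i,t}-\nu\omega_{i,t})+O(\Delta^3).$$

The first $\ell^2$ steps contribute $O(\ell^2\Delta^2)=O(n\nu^2\ell^{-4})$. Let $B_w=\partial^2g[w,\cdot]\,\partial g^\top$, so that $\partial_w\Gamma=B_w+B_w^\top$. By (B.1), each later increment is

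$$-\frac{\eta^2\nu^2}m\sum_i(B_wa_{i,t})^\top(\eta\Gamma a_{i,t}-\omega_{i,t})+O(\nu^2\ell^{-6}).$$

The coefficients in $a_{i,t}$ decay geometrically. By item 3, averaging over workers and time turns $aa^\top\eta\Gamma$ into $\beta(\eta\Gamma)/m+O(1/\ell)$ and $a\omega^\top$ into $O(1/\ell)$. Also $\partial_w\Psi=2\eta\operatorname{tr}(B_w\beta(\eta\Gamma))$. Hence the tangential part of $\bar\xi_{t_0+n}$ is the displacement in (B.2).

Take $y'$ to be the fit nearest to $\bar\theta_{t_0+n}$. The nearest-point map is smooth near $\mathcal K$, and its derivative at $y$ is the tangent projection. It therefore adds only an error $O(\Delta^2)$. Finally, (B.1) places every worker within $O(\nu\ell)\le\Delta$ of $y'$. □

**Lemma B.3 (Entry).** *Suppose gradient descent from $\theta_0$ converges to $y^\dagger\in\mathcal M_\eta$. On $\Omega$, for small $\nu$, time $\ell$ is anchored at a point $y^\dagger+O(\nu\ell^2)$.*

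*Proof.* Near $y^\dagger$, the noiseless residual $e=g-p$ obeys $e^+=(I-\eta\Gamma)e+O(\|e\|^2)$. Thus gradient descent converges at a geometric rate $\kappa<1$, and its update Jacobians have norm at most $1+C\kappa^t$. Let $E_t$ be the largest distance from a worker to the noiseless iterate. While $E_t\le1$,

$$E_{t+1}\le(1+C\kappa^t+CE_t)E_t+C\nu\ell .$$

Induction gives $E_t\le C\nu\ell t$ for $t\le\ell$. Now project $\bar\theta_\ell$ onto $\mathcal M$. □

## C EQUILIBRIA OF DEEP LINEAR NETWORKS

**Lemma C.1 (Dependence on curvature).** *Let $u=\alpha(2-\alpha)$. Then $R$ is a strictly increasing function of $u$, with $1<R\le m$, and $(R-1)/u$ is nonincreasing in $u$. Both $\beta_A$ are strictly increasing in $\alpha$.*

*Proof.* Multiplication by a doubly stochastic matrix cannot increase the Frobenius norm. Together with the mixing assumption, this gives $m-1\ge\gamma_1\ge\gamma_2\ge\cdots\to0$. Put $z=1-\alpha$, so $u=1-z^2$. Summation by parts in (2) yields

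$$R=1+u\sum_{k\ge1}\gamma_kz^{2k-2}=1+\sum_{k\ge1}(\gamma_k-\gamma_{k+1})(1-z^{2k}).$$

This proves the claims about $R$. For the last claim, $\beta_{\rm G}=R/(1+z)$ and $1/(1+z)$ is strictly decreasing in $z$. Each $(1-z^{2k})/(1+z)$ is also decreasing. This is immediate for $z\ge0$, and for $z<0$ the ratio equals $1+|z|+\dots+|z|^{2k-1}$. □

Consequently

$$F_A(r)=(r^D-1)\frac{\beta_A(\alpha_1(r))}{\beta_A(\alpha_2(r))}$$

increases strictly from $0$ to $\infty$ on $[1,r_e)$, and $r_A=F_A^{-1}(d-1)$ is well defined. Let $\Gamma_A=r_A^{1-D}I+(D-1)r_A\,pp^\top$.

**Lemma C.2 (Global convergence).** *From every point of $\mathcal M_\eta$, the flow $\dot y=-\operatorname{grad}\Psi_A(y)$ exists for all times $s\ge0$, and $\Psi_A(y(s))\to\min\Psi_A$. Along any sequence on which $\Psi_A$ tends to its minimum, $\Gamma\to\Gamma_A$.*

*Proof.* Let $v_j=W_j\cdots W_1$, $U_j=W_D\cdots W_{j+1}$ and $\pi_j=\|v_j\|^2$, with $\pi_0=1$ and $U_D=I$. At a fit, $U_jv_j=p$. For $1\le j<D$, put $r_j=\pi_{j-1}/\pi_j$ and $E_j=U_j(I-v_jv_j^\top/\pi_j)$. Then

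$$\Gamma=\sum_{j=1}^D\pi_{j-1}U_jU_j^\top=\pi_{D-1}I+\Big(\sum_{j<D}r_j\Big)pp^\top+\sum_{j<D}\pi_{j-1}E_jE_j^\top,\tag{C.1}$$

where $\pi_{D-1}=1/\prod_jr_j$. Rank-one layers realize any positive $r_j$ with all $E_j=0$. The AM–GM inequality now shows that the least sharpness is $D$. On $\mathcal M_\eta$ we have $r_j<2/\eta$ and $\prod_jr_j>\eta/2$. Hence all $r_j$ and $\pi_j$ are bounded above and away from zero.

Let $\Psi^0(r_1,\dots,r_{D-1})$ be the potential when all $E_j=0$. Since $\beta_A\ge1/2$,

$$\Psi_A\ge\Psi^0+\frac\eta2\sum_j\pi_{j-1}\|E_j\|_F^2 .$$

The function $\Psi^0$ has compact sublevel sets, because $\Phi_A(\alpha)\to\infty$ as $\alpha\to2$. Its critical points satisfy, for every $j$,

$$(r_j-\pi_{D-1})\,\beta_A\Big(\eta\pi_{D-1}+\eta\sum_ir_i\Big)=(d-1)\,\pi_{D-1}\,\beta_A(\eta\pi_{D-1}).$$

All $r_j$ must be equal, and the equation becomes (3). Thus $\Psi^0$ has exactly one critical point, which is its minimizer. This proves the last assertion.

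Along the flow, $\int\|\operatorname{grad}\Psi_A\|^2ds\le\Psi_A(y(0))$, so $\|y(s)-y(0)\|^2\le s\,\Psi_A(y(0))$. Sublevel sets are closed in parameter space, and the flow is therefore global. Since $\int_0^\infty ds/(1+s)=\infty$, there are times tending to infinity at which $\|y\|\,\|\operatorname{grad}\Psi_A\|\to0$.

For $\|X\|_2\le1$, the curve $(W_j,W_{j+1})\mapsto(e^{\tau X}W_j,\,W_{j+1}e^{-\tau X})$ stays in $\mathcal M$ and has initial speed at most $\|y\|$. Along the chosen times, the derivative of $\Psi_A$ on every such curve tends to zero. We use two choices of $X$.

- The choice $X=I-v_jv_j^\top/\pi_j$ changes (C.1) only by $E_j\mapsto e^{-\tau}E_j$. The derivative is at most $-\eta\pi_{j-1}\|E_j\|_F^2$, so $E_j\to0$.
- The choice $X=I$ also multiplies $\pi_j$ by $e^{2\tau}$. Since the $\log\pi_j$ are coordinates for $(r_j)$, every limit point is critical for $\Psi^0$.

Thus $\Psi_A$ tends to its minimum along these times, and by monotonicity along the whole flow. □

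**Proof of Theorem 1.** Intersect the events of Lemma B.1 for the two methods. For both, define the slow time $s=t\eta\sigma^2/(2mK)$. By Lemmas B.2 and B.3, the anchors at times $\ell+jn$ form an Euler scheme for the flow from $y^\dagger$. Its step size and its error per unit time tend to zero. Take $\mathcal K$ to be a compact neighborhood of a finite segment of the flow. Gronwall's inequality then gives uniform convergence on that segment.

Fix $\varepsilon'>0$. By Lemma C.2, we can choose $S$ so that, for each $N$ in the window, an anchor $y$ at a time in $[N-2n,N-n]$ satisfies $\|\Gamma(y)-\Gamma_A\|\le\varepsilon'$. Since $\|\theta^A_N-y\|\le2\Delta$, the sharpness claim follows.

In the notation of Appendix B, (B.1) gives $g(\bar\theta_N)-p=\nu X(\Gamma(y))+o(\nu)$, where

$$X(\Gamma)=\eta\Gamma\sum_{k=1}^\ell(I-\eta\Gamma)^{k-1}\bar\omega_{N-k}.$$

Replacing $\Gamma(y)$ by $\Gamma_A$ changes $X$ by at most $C\varepsilon'\sum_k\kappa^k\|\bar\omega_{N-k}\|$, for some $\kappa<1$. Summing a geometric series gives $\mathbb E\|X(\Gamma_A)\|^2=\mathcal E_A/m+o(1)$. Fourth moments are bounded, so conditioning on $\Omega$ changes these estimates by $o(1)$. Taking $\varepsilon'$ small proves the loss claim.

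If $D=2$, then $\operatorname{tr}\Gamma\ge\|\theta\|^2$. If all hidden widths are one, the $r_j$ determine the layer norms. In both cases $\Psi_A$ has compact sublevel sets. By Dini's theorem, the flow carries $\{\Psi_A\le\Psi_A(y^\dagger)+1\}$ into $\{\Psi_A\le\min\Psi_A+\varepsilon'\}$ in a uniform time $s_0$. Apply the Euler comparison on intervals of length $2s_0$, restarting every $s_0$. By induction, the anchors remain in $\{\Psi_A\le\min\Psi_A+2\varepsilon'\}$ from slow time $s_0$ until step $T/2\ge\exp(\sigma^{-1/25})$. The last assertion of Lemma C.2 and the preceding estimates give the extended window. □

## D COMPARISON OF THE EQUILIBRIA

Write $u_i=\alpha_i(2-\alpha_i)$, $R_i=R(\alpha_i)$ and $z=r^D$. Since $\alpha_1/\alpha_2=1+(D-1)z$,

$$F_{\rm C}=Q\,\frac{u_2}{u_1},\qquad F_{\rm G}=F_{\rm C}\,\frac{R_1}{R_2},\qquad u_2-u_1=(\alpha_1-\alpha_2)(\alpha_1+\alpha_2-2).\tag{D.1}$$

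### D.1 Proof of Theorem 2

The functions $\alpha_1$, $Q$, $F_{\rm C}$ and $F_{\rm G}$ are strictly increasing. By (D.1) and Lemma C.1, the following quantities have the same sign:

$$h_{\rm G}-h_{\rm C},\quad d-1-F_{\rm G}(r_{\rm C}),\quad (u_2-u_1)(r_{\rm C}),\quad d-1-Q(r_{\rm C}),\quad r_*-r_{\rm C}.$$

If $r_*<r_e$, this is also the sign of $F_{\rm C}(r_*)-Q(r_*)$, and hence of $(\alpha_1+\alpha_2)(r_*)-2=2(\eta/\eta_*-1)$. If $r_*\ge r_e$, then $r_*>r_{\rm C}$, and $\alpha_1(r_*)\ge2$ gives $\eta>\eta_*$. This proves the first claim.

As a function of $r$, the loss coefficient has derivative

$$2\eta(D-1)r^{-D}\Big[\frac{z-1}{(2-\alpha_1)^2}-\frac{d-1}{(2-\alpha_2)^2}\Big].$$

This is positive for $r\ge r_{\rm C}$, because there $F_{\rm C}\ge d-1$ and $2-\alpha_1<2-\alpha_2$. □

### D.2 Proof of Theorem 3

Let $\vartheta=R_2/R_1$ at $r_{\rm G}$, so $1/m<\vartheta<m$. Since $F_{\rm C}(r_{\rm G})=\vartheta(d-1)$, the sign of $\vartheta-1$ is that of $r_{\rm G}-r_{\rm C}$. Define

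$$P=(z-1)(2-\alpha_2),\qquad B=\frac{(d-1)\alpha_2}{2-\alpha_2},\qquad V=\frac{1+(D-1)z}{z-1}.$$

The function $P$ increases with $r$, while $B$ and $V$ decrease. Equation (3) gives

$$\begin{aligned}P_{\rm C}&=(d-1)\mu_{\rm C},& \mathcal E_{\rm C}&=B_{\rm C}(1+V_{\rm C}),\\ P_{\rm G}&=\vartheta(d-1)\mu_{\rm G},& \mathcal E_{\rm G}&=B_{\rm G}(1+\vartheta V_{\rm G}).\end{aligned}\tag{D.2}$$

**The bounds.** If $r_{\rm G}\ge r_{\rm C}$, then $h_{\rm G}\ge h_{\rm C}$. Equation (D.2) and Theorem 2 give $1/\vartheta\le\mu_{\rm G}/\mu_{\rm C}\le1$ and $1\le\mathcal E_{\rm G}/\mathcal E_{\rm C}\le\vartheta$, as required.

Suppose $r_{\rm G}<r_{\rm C}$. Then (D.2) gives $1<\mu_{\rm G}/\mu_{\rm C}<1/\vartheta$, and

$$\frac{z_{\rm C}}{z_{\rm G}}<\frac{z_{\rm C}-1}{z_{\rm G}-1}<\frac{P_{\rm C}}{P_{\rm G}}=\frac{\mu_{\rm C}}{\vartheta\mu_{\rm G}}<m .$$

Since $h=z^{1/D}(D-1+1/z)$, the sharpness bound follows. Also

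$$\frac{B_{\rm G}}{B_{\rm C}}=\Big(\frac{z_{\rm C}}{z_{\rm G}}\Big)^{1-1/D}\,\frac{2-\alpha_2(r_{\rm C})}{2-\alpha_2(r_{\rm G})}<\frac{P_{\rm C}}{P_{\rm G}}<m .$$

The remaining term of $\mathcal E$, namely $\alpha_1/(2-\alpha_1)$, is smaller at $r_{\rm G}$. Hence $\mathcal E_{\rm G}<m\mathcal E_{\rm C}$.

For the lower bound, evaluate everything at $r_{\rm G}$ and put $\tau=\alpha_2/\alpha_1$. Since $\vartheta<1$, we have $u_2<u_1$. Lemma C.1 gives $(R_2-1)/(R_1-1)\ge u_2/u_1>\tau$, and therefore $\vartheta>\tau+(1-\tau)/m$. Using $1/\tau=1+(D-1)z$ and the monotonicity of $B$ and $V$,

$$\frac{\mathcal E_{\rm G}}{\mathcal E_{\rm C}}>\frac{1+\vartheta V}{1+V}=\frac{z-1+\vartheta/\tau}{Dz}>\frac{1+(D-1)/m}{D}.$$

**Optimality.** For $\mathcal W=J+\rho(I-J)$,

$$R=1+(m-1)\frac{\rho^2u}{1-\rho^2+\rho^2u}.$$

Thus $R\to m$ when $u/(1-\rho^2)\to\infty$, and $R\to1$ when this ratio tends to zero. We take three limits, with $m$ and $D$ fixed.

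*(i)* Fix $\eta$ and $\rho$, and let $d\to\infty$. By (D.2), both margins vanish, so $r_A\to r_e$ and $\vartheta\to R(\alpha_2(r_e))$. Next let $\rho\to1$, so that $\vartheta\to m$ and $\mu_{\rm G}/\mu_{\rm C}\to1/m$. Finally let $\eta\to2/D$. Then $V(r_e)\to\infty$ and $\mathcal E_{\rm G}/\mathcal E_{\rm C}\to m$.

*(ii)* Let $\eta\to0$, so that $Z=r_e^D\to\infty$. Take $d=\lceil Z^{4/3}\rceil$ and $1-\rho^2=Z^{-2/3}$. By (D.2), $\mu_A\le2mZ/(d-1)\to0$, which forces $z_A/Z\to1$. Hence $u_1\asymp Z^{-1/3}$ and $u_2\asymp Z^{-1}$, so $\vartheta\to1/m$. The ratios $P_{\rm G}/P_{\rm C}$ and $B_{\rm G}/B_{\rm C}$ tend to one, and $V_A\to D-1$. Therefore $\mu_{\rm G}/\mu_{\rm C}\to m$ and $\mathcal E_{\rm G}/\mathcal E_{\rm C}\to(m+D-1)/(mD)$.

*(iii)* Let $d\to\infty$ with $\eta=1/d$ and $1-\rho^2=d^{1/D-3/2}$. By (D.2), $z_A-1\le m(d-1)$, so $\alpha_1\to0$. Then $z_{\rm C}\sim d$ and $z_{\rm G}\sim\vartheta d$. Hence $u_1\asymp d^{1/D-1}$ and $u_2\asymp d^{1/D-2}$. It follows that $\vartheta\to1/m$ and $h_{\rm G}/h_{\rm C}\to m^{-1/D}$. □

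### D.3 Proof of Corollary 1

A matching matrix is an orthogonal projection of trace $m/2$. By symmetry its mean is $J+q(I-J)$, with $q=(m-2)/(2m-2)<1/2$. Thus $\gamma_k=(m-1)q^k$ and $\sum_k\gamma_k\le2\gamma_1$.

At $r_{\rm G}$ we have $\alpha_2/(z-1)\ge2/Q(r_e)$ and $d-1\ge z-1$. Equations (2) and (3) give

$$\frac1{\mu_{\rm G}}+4\gamma_1\ge\beta_{\rm G}(\alpha_1)\ge\frac{d-1}{z-1}\Big(\frac12+\gamma_1\alpha_2\Big)\ge\frac12+6\gamma_1 .$$

Therefore $\mathcal E_{\rm G}\ge2/\mu_{\rm G}-1\ge4\gamma_1=2m-4$. □

### D.4 Proof of Proposition 1

Let $a_1\ge a_2$ and $a_1'\ge a_2'$ be the eigenvalues of $\eta\Gamma$ at $y_{\rm C}$ and $y_{\rm G}$, respectively. Define the decreasing function $\chi$ by $(2-a)(2-\chi(a))=(2-a_1)(2-a_2)$, and set $\psi(a)=\Phi_{\rm G}(a)+\Phi_{\rm G}(\max\{\chi(a),0\})$.

Minimality of $y_{\rm C}$ gives $a_2'\ge\chi(a_1')$. Minimality of $y_{\rm G}$ then gives $\psi(a_1')\le\psi(a_1)$. Strictly between $a_1$ and $a_1'$ we have $\chi(a)<a$, so $a+\chi(a)$ is decreasing there. Where $\chi>0$,

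$$\psi'(a)=\frac{R(a)-R(\chi(a))}{2-a},$$

which has the sign of $2-a-\chi(a)$. Where $\chi<0$, we have $\psi'>0$.

If $a_1+a_2>2$ and $a_1'<a_1$, then $\psi$ decreases strictly on $[a_1',a_1]$. If $a_1+a_2<2$ and $a_1'>a_1$, it increases strictly on $[a_1,a_1']$. Both cases contradict $\psi(a_1')\le\psi(a_1)$. □

## E LOSS SPIKES: PROOF OF THEOREM 4

For centralized SGD, apply the long-window argument of Appendix C to one worker with $\nu=\sigma/\sqrt m$. Its constants do not depend on the batch size, and time zero is anchored. With probability $1-o(m^{-1/2})$, we obtain $L\le C\Delta^2\le\nu$ until step $T/2\ge\exp(m^{1/50})$.

For gossip, we construct an almost invariant curve and show that the workers follow it past the stability boundary. We then show that they leave it and that their departure produces a spike. Constants below may depend on $d,\eta,\rho,\theta_0$, but not on $\sigma$ or $m$. The constant in $m\le e^{c/\sigma^2}$ is chosen last and sufficiently small.

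### E.1 Coordinates and the form of the update

Write $\theta=(w,\mathbf u)\in\mathbb R\times\mathbb R^d$ and $g=w\mathbf u$. By symmetry assume $w>0$ initially. Describe the worker mean by

$$b=\mathbf u^\top\mathbf u-w^2-(r_e-1/r_e),\qquad e=w\mathbf u-p .$$

We have $\partial g\,\nabla b=0$ everywhere, and $(b,e)$ are analytic coordinates near the fits $(r^{-1/2},r^{1/2}p)$. At such a fit, $\eta\Gamma=\operatorname{diag}(\alpha_1,\alpha_2,\dots,\alpha_2)$. The stability boundary $r=r_e$ is $b=0$, and the initial value satisfies $b_0<0$.

Let $\delta_i=\theta_i-\bar\theta$, and let $\langle\cdot\rangle$ denote the average over workers. With $\hat g=\partial g(\bar\theta+\delta)^\top(g(\bar\theta+\delta)-p-\sigma\omega)$, the update is

$$\bar\theta^+=\bar\theta-\eta\langle\hat g\rangle,\qquad \delta^+=\rho\,(\delta-\eta\hat g+\eta\langle\hat g\rangle).$$

Evaluate $\partial g$ and $\Gamma$ at the fit with coordinate $b$. Since $\langle\delta\rangle=0$, expansion gives

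$$\begin{aligned}b^+&=b+F,\\ e^+&=(I-\eta\Gamma)e+\eta\sigma\Gamma\langle\omega\rangle+N_e,\\ \delta^+&=\rho(I-\eta\,\partial g^\top\partial g)\delta+\rho\eta\sigma\,\partial g^\top(\omega-\langle\omega\rangle)+N_\delta .\end{aligned}\tag{E.1}$$

The remainders $F,N_e,N_\delta$ are polynomials in $e$, $\delta$, $\sigma\omega$ and averages of their monomials. Their coefficients are analytic in $(b,e)$, and every term has total degree at least two. For $F$, this uses $\partial g\,\nabla b=0$.

Put $v=(e,\delta)$ and $\|v\|=\max\{\|e\|,\sup\|\delta\|\}$. On $\{\sigma+\|v\|\le\epsilon\}$ the remainders are $O(\epsilon^2)$ and $O(\epsilon)$-Lipschitz in $(b,v)$. Expanding differences of products shows that the Lipschitz bound also holds when differences of $\delta$ are measured by $\langle\|\cdot\|\rangle$. These bounds hold for an average over any probability space, and for complex arguments near the real ones. Write the last two lines of (E.1) as $v^+=V(b,v)$, and let $\Lambda(b)v$ denote their displayed terms linear in $v$.

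Choose a small $b_*>0$ and set $\mathcal I=[b_0-b_*,b_*]$. On $\mathcal I$, the operator $\Lambda$ multiplies $e_1$ by $1-\alpha_1$ and contracts all other components by a factor $\kappa<1$. Moreover,

$$\|\Lambda(b)\|\le1-c|b|\quad(b\le0),\qquad 1+cb\le\alpha_1-1=\|\Lambda(b)\|\le1+Cb\quad(b\ge0).\tag{E.2}$$

### E.2 An almost invariant curve

Replace the set of workers by the space of noise histories $(\omega_1,\omega_2,\dots)$, with its product measure. Let $\delta$ be a centered continuous function on this space. One step first shifts $\delta$ to $\delta(\omega_2,\omega_3,\dots)$ and then applies (E.1) with noise $\omega_1$.

The shift is an isometry, and we include it in $\Lambda$. Thus $I-\Lambda(b)$ has a bounded inverse on a complex $s_0$-neighborhood $\mathcal U(s_0)$ of $\mathcal I$. For a curve $v=\phi(b)$, define its defect by

$$\mathcal D\phi(b)=V(b,\phi(b))-\phi\big(b+F(b,\phi(b))\big).$$

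**Lemma E.1.** *There is a curve $\phi=(\phi_e,\phi_\delta)$, real for real $b$, with $\|\phi\|+\|\phi'\|\le C\sigma$ and $\|\mathcal D\phi\|\le e^{-c/\sigma^2}$ on a fixed neighborhood of $\mathcal I$. If $b_*$ is small enough, then $c\sigma^2\le F(b,\phi(b))\le C\sigma^2$ and $\|\phi_e(b)\|\le C\sigma^2$ on $\mathcal I$.*

*Proof.* Start from $\phi^0=0$, whose defect is at most $C_0\sigma$. Set

$$\chi^k=(I-\Lambda)^{-1}\mathcal D\phi^k,\qquad \phi^{k+1}=\phi^k+\chi^k .$$

With $N=V-\Lambda v$ and $F_k=F(b,\phi^k(b))$, direct substitution gives

$$\mathcal D\phi^{k+1}=\big[N(b,\phi^{k+1})-N(b,\phi^k)\big]+\big[\phi^k(b+F_k)-\phi^k(b+F_{k+1})\big]+\big[\chi^k(b)-\chi^k(b+F_{k+1})\big].$$

Let $s_k=s_0-kM\sigma^2$, where $M$ is a large constant. Suppose $\|\mathcal D\phi^j\|\le C_02^{-j}\sigma$ on $\mathcal U(s_j)$ for $j\le k$. Then $\phi^k$ and $\phi^{k+1}$ are $O(\sigma)$ on $\mathcal U(s_k)$, with constants independent of $M$. Hence $|F_k|,|F_{k+1}|\le C\sigma^2\le M\sigma^2/2$ and $|F_{k+1}-F_k|\le C\sigma\|\chi^k\|$.

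On $\mathcal U(s_k-M\sigma^2/2)$, Cauchy's estimate bounds the derivatives of $\phi^k$ and $\chi^k$ by $2/(M\sigma^2)$ times their suprema on $\mathcal U(s_k)$. On $\mathcal U(s_{k+1})$, the three brackets therefore sum to at most $C(\sigma+1/M)\sup\|\chi^k\|$. For large $M$ and small $\sigma$, this closes the induction. Stop after $\lfloor s_0/(2M\sigma^2)\rfloor$ steps, and apply Cauchy's estimate once more to bound $\phi'$.

Now $\langle\omega_1\rangle=0$ and $\phi(b+F)-\phi(b)=O(\sigma^3)$. Thus (E.1) gives

$$\phi_e=O(\sigma^2),\qquad \phi_\delta=\eta\sigma\,\partial g^\top\sum_{k\ge1}\rho^k(I-\eta\Gamma)^{k-1}\omega_k+O(\sigma^2).$$

The mean moves by $O(\sigma^2)$, and the fresh noise is independent of the shifted $\delta$. Hence

$$F=-\eta\big\langle\partial^2g[\nabla b,\delta]^\top\partial g\,\delta\big\rangle+O(\sigma^3)=-\frac{\eta^2\sigma^2}2\operatorname{tr}\big(\psi(\eta\Gamma)\,\partial_{\nabla b}\Gamma\big)+O(\sigma^3),$$

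where $\psi(\alpha)=\rho^2\alpha/(1-\rho^2(1-\alpha)^2)$. The derivative of $r$ along $\nabla b$ is $4r$, so

$$F=\frac{2\eta^2\sigma^2}r\big[(d-1)\psi(\alpha_2)-(r^2-1)\psi(\alpha_1)\big]+O(\sigma^3).$$

We have $\alpha_2(r_e)=2/(1+r_e^2)<1$. For $b\le0$ in $\mathcal I$, the hypothesis of the theorem gives

$$(r^2-1)\psi(\alpha_1)\le\frac{2\rho^2(r_e^2-1)}{1-\rho^2}\le(d-1)\rho^2\alpha_2(r_e)<(d-1)\psi(\alpha_2).$$

By continuity, the bracket remains positive up to a small $b_*>0$. □

### E.3 Passing the stability boundary

Extend each worker's noise independently to negative times. Define $\phi_t(b)$ by keeping $\phi_e(b)$, evaluating $\phi_\delta(b)$ on each worker's history before time $t$, and centering over workers.

The update depends on finitely many averages of monomials. Before centering, these monomials in $\phi_\delta(b)$ and $\omega$ are iid across workers, bounded, and Lipschitz in $b$. Apply Hoeffding's inequality on a $1/m$-net of values of $b$. With probability $1-o(m^{-1/2})$, all these averages are within $Cm^{-1/3}$ of their expectations, for all real $b$ near $\mathcal I$ and all $t\le\sigma^{-3}$. Call this event $\Omega'$.

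On $\Omega'$, the curves $\phi_t$ are invariant under the $m$-worker update up to an error $O(m^{-1/3})$. Let $\tilde v_t=v_t-\phi_t(b_t)$. While $b_t\in\mathcal I$ and $\|\tilde v_t\|=O(\sigma)$, the Lipschitz bounds give

$$\begin{aligned}\tilde v_{t+1}&=\Lambda(b_t)\tilde v_t+O(\sigma\|\tilde v_t\|+m^{-1/3}),\\ b_{t+1}-b_t&=F(b_t,\phi(b_t))+O(\sigma\|\tilde v_t\|+m^{-1/3}).\end{aligned}\tag{E.3}$$

Since $m^{-1/3}\le\sigma^5$, there is $c_1>0$ such that $\|\tilde v_t\|\le c_1\sigma$ implies $c\sigma^2\le b_{t+1}-b_t\le C\sigma^2$.

Initially $\|\tilde v_0\|\le C\sigma$. For the first $t_0=\lfloor c/\sigma^2\rfloor$ steps, $b_t$ stays close to $b_0$ and (E.3) is a uniform contraction. Thus $\|\tilde v_{t_0}\|\le Cm^{-1/3}$. Let $\tau$ be the first time after $t_0$ at which $\|\tilde v_t\|>c_1\sigma$ or $b_t\ge b_*/2$. Then $\tau\le C/\sigma^2$.

Set $a=c_2\sigma\sqrt{\log m}$ for a small constant $c_2$, so that $a\le b_*/4$ and $a/\sigma\to\infty$. We claim that

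$$b_\tau\ge a.\tag{E.4}$$

Suppose instead that $b_\tau<a$. By (E.2), the factor $\|\Lambda(b_t)\|+C\sigma$ exceeds one only when $b_t\ge-C\sigma$. Before $\tau$ this happens at most $Ca/\sigma^2$ times, and each such factor is at most $1+Ca$. Every product of consecutive factors is therefore at most $\exp(Ca^2/\sigma^2)\le m^{1/12}$. Unrolling (E.3) gives $\|\tilde v_\tau\|\le C\sigma^{-2}m^{-1/4}\le C\sigma^2$, contrary to the definition of $\tau$.

### E.4 Leaving the curve

Let $t_1$ be the first time that $b_t\ge b_*/4$. Let $E$ be the event that $t_1<\infty$ and that, from $t_1$ through the next $n_1=\lfloor c/\sigma^2\rfloor$ steps, the mean stays in the chart with $b_t\in[b_*/4,b_*/2]$ and $\|v_t\|\le C\sigma$. On $\Omega'$, the inequality $b_\tau\ge b_*/2$ implies $E$. We show that $\mathbb P(E)\le m^{-1/2}$.

The time $t_1$ is a stopping time. Condition on all noise except the first coordinates of the $m$ vectors $\omega_{i,t_1}$, which remain uniform on $\{\pm1\}^m$. Suppose that two sign patterns both produce $E$, and that one is obtained from the other by changing $k\ge1$ minus signs to plus signs.

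Let $X$ be the absolute difference between the two values of $e_1$. Let $Y$ be the sum of the norms of the differences in $b$, in the rest of $e$, and in $\delta$, the last measured by $\langle\|\cdot\|\rangle$. After the first step, the two means differ by $(2\eta\sigma k/m)(\partial g^\top p+O(\sigma))$. Hence $X\ge c\sigma k/m$ and $Y\le C\sigma k/m$.

Later steps use the same noise in both runs. Equations (E.1) and (E.2) give

$$X^+\ge(1+cb_*)X-C\sigma(X+Y),\qquad Y^+\le Y+C\sigma(X+Y).$$

For small $\sigma$, the ratio $Y/X$ stays bounded and $X$ grows by a fixed factor at every step. At the end, $X\ge c\sigma m^{-1}e^{cn_1}$. This contradicts $X\le C\sigma$, by the upper bound on $m$.

The patterns producing $E$ therefore form an antichain. By Sperner's theorem, an antichain in $\{\pm1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ elements. This proves the bound on $\mathbb P(E)$.

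### E.5 The height of the spike

Work on $\Omega'\setminus E$. By (E.4), $a\le b_\tau<b_*/2$ and $c_1\sigma<\|\tilde v_\tau\|\le C\sigma$. In (E.3), all components other than $e_1$ contract, so they are $O(\sigma^2)$ at time $\tau$. Since $\phi_e=O(\sigma^2)$, it follows that $|e_{1,\tau}|\ge c_1\sigma/2$.

Now let $X=|e_1|$, and let $Y$ be the norm of the other components of $v$. Choose a large constant $C_1$ and then a small constant $c_3$. Suppose that

$$c_1\sigma/2\le X\le c_3a,\qquad Y\le C_1X,\qquad a/2\le b\le b_* .$$

These conditions hold at time $\tau$. Under them, the remainders in (E.1) are at most $C_2X^2$, with $C_2$ depending on $C_1$. Also $\|\langle\omega\rangle\|\le Cm^{-1/3}$. Therefore

$$\begin{aligned}X^+&\ge(1+ca)X-C_2X^2-C\sigma m^{-1/3}\ge(1+ca/2)X,\\ Y^+&\le\kappa Y+C\sigma+C_2X^2\le C_1X .\end{aligned}$$

Because $X$ grows geometrically, the total change in $b$ is at most $C_2\sum X^2\le CC_2c_3^2a\le a/2$. The conditions thus persist until $X>c_3a$, which takes at most $Ca^{-1}\log(a/\sigma)\le C/\sigma$ steps. At that time,

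$$L(\theta^{\rm G}_t)\ge\tfrac12c_3^2a^2=\tfrac12c_2^2c_3^2\,\sigma^2\log m .$$

The three exceptional events have total probability $m^{-1/2}+o(m^{-1/2})\le2m^{-1/2}$. This completes the proof. □
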